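# On the Necessity of Convexity for the Interchange of Subdifferentiation and Conditional Expectation: Piecewise Analytic Integrands

Claude

*Autonomous unpublished manuscript*

*We determine how much convexity is needed for Clarke subdifferentiation to commute with conditional expectation given a σ-field 𝒢. The integrand is piecewise analytic, has summable Lipschitz bounds, and is almost surely differentiable at each fixed point; the probability has a positive density. Near each point of a dense open set, the unconstrained interchange holds for every 𝒢 if and only if one nonrandom change of coordinates makes the integrand convex–concave up to quadratic terms. It holds for every 𝒢 and every 𝒢-measurable convex domain with interior if and only if the integrand is weakly convex, or is weakly concave with all its kinks on the level sets of a single function.*

The interchange theorem of Rockafellar and Wets [10] rests on two structural hypotheses. The integrand is convex, and the closure of its effective domain is measurable with respect to the conditioning field. An example in their paper shows that the second cannot simply be omitted. Here we keep the second and ask for which integrands the conclusion survives without the first.

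Let $\Omega\subset\mathbb R^m$ and $U\subset\mathbb R^n$ be open, let $\mathcal A$ be the Borel field of $\Omega$, and let $P$ be a probability with an almost everywhere positive density. A continuous function is *piecewise analytic* if near each point there are finitely many real analytic functions, its *pieces*, such that at every nearby point it takes the value of one of them. Such a function $g$ is locally Lipschitz and has one-sided directional derivatives $g'(x;d)$ [11]. Throughout, $f$ is piecewise analytic on $\Omega\times U$ and satisfies:

(1) on each compact subset of $U$, the absolute value and the Lipschitz constant of $f(\omega,\cdot)$ are bounded by a summable function of $\omega$;

(2) for each $x\in U$, the function $f(\omega,\cdot)$ is almost surely differentiable at $x$.

These conditions give $\nabla Ef(x)=E\nabla f(\cdot,x)$. Conditioning changes the matter, because a decision that depends on the observation can lie on a kink with positive probability.

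For a σ-field $\mathcal G\subset\mathcal A$, the operator $E^{\mathcal G}$ is integration against a regular conditional probability $P^{\mathcal G}(d\zeta\mid\omega)$. For a closed convex-valued multifunction one takes the closure of the set of integrals of its selections, which amounts to integrating support functions. A *$\mathcal G$-domain* is a $\mathcal G$-measurable multifunction $D$ whose values are closed convex sets with nonempty interior. Its indicator is $\psi_D$. With $\partial$ denoting Clarke's subdifferential, we study the identity

$$\partial E^{\mathcal G}(f+\psi_D)(\cdot,x(\cdot))=E^{\mathcal G}\partial(f+\psi_D)(\cdot,x(\cdot))\quad\text{a.s.}\tag{3}$$

for $\mathcal G$-measurable $x:\Omega\to U$ with $x(\omega)\in D(\omega)$, and its unconstrained case

$$\partial E^{\mathcal G}f(\cdot,x(\cdot))=E^{\mathcal G}\partial f(\cdot,x(\cdot))\quad\text{a.s.}\tag{4}$$

Let $g$ be Lipschitz near a point $x$ of a closed convex set $D$ with interior, and let $T_D(x)$ be the tangent cone. By [9, Theorems 3 and 4], the support function of $\partial(g+\psi_D)(x)$ is $+\infty$ outside $T_D(x)$, and for $d\in\operatorname{int}T_D(x)$ it equals

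$$g^\circ_D(x;d):=\limsup_{\substack{x'\to x,\ x'\in D\\ t\downarrow0}}\frac{g(x'+td)-g(x')}{t}=\limsup_{\substack{x'\to x\\ x'\in\operatorname{int}D\setminus N}}\nabla g(x')\cdot d.\tag{5}$$

Here $N$ is any null set outside which $g$ is differentiable; the second equality follows from Fubini's theorem. We write $g^\circ$ when $D=\mathbb R^n$.

For almost every $\omega$, the function $x(\cdot)$ and the multifunction $D$ are almost surely constant under $\mu=P^{\mathcal G}(\cdot\mid\omega)$, with values $x$ and $D$, say. Put $F=\int f(\zeta,\cdot)\,\mu(d\zeta)$. A closed convex function is determined by its values on the interior of its domain when that interior is nonempty. Hence (3) holds at $\omega$ exactly when

$$F^\circ_D(x;d)=\int f^\circ_D(\zeta,x;d)\,\mu(d\zeta)\qquad\text{for all }d\in\operatorname{int}T_D(x).\tag{6}$$

The inequality $\le$ always holds, by Fatou's lemma.

In the convex case, Bismut [2] proved the interchange at interior points, Castaing and Valadier [4, Theorem VIII.37] gave a formula with an additional recession cone, and [10] removed that term for $\mathcal G$-measurable domains. For Lipschitz integrands one has the inclusion $\subset$ in (4), with equality when $f$ or $-f$ is Clarke regular; see Clarke [5, Theorem 2.7.2] and, for conditional expectations, Thibault [12]. The lower- and upper-$C^2$ integrands of [1] belong to these classes. The directional calculus of saddle functions that we use for sufficiency is classical [8, Section 35].

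The closest necessary condition known to us is due to Tian and So [13]. They characterized equality in the sum rule, at a given point, for a difference of two convex piecewise affine functions. When the two subdifferentials are zonotopes, their condition says that the subspaces parallel to them meet only at the origin. Condition (c) below has this form, and our choice of a direction of failure uses the same linear algebra. We know of no earlier result that derives the form of the integrand from the validity of (3) or (4).

A simple failure of (4) is obtained by adapting [3, Remark 2.4]. Let $\omega$ be standard normal in $\mathbb R^2$, and take $f(\omega,x)=\omega_2|x-\omega_1|$, $\mathcal G=\sigma(\omega_1)$ and $x(\omega)=\omega_1$. The left side of (4) is $\{0\}$, while the right side is a nondegenerate interval. Convex and concave kinks have cancelled, and we now introduce the objects that measure such cancellation.

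A point $p$ is a *kink* of a function $g$ if, near $p$,

$$g=g_0+s|h|,\qquad g_0,h\text{ analytic},\quad h(p)=0,\quad\nabla h(p)\ne0,\quad s=\pm1.$$

The kink is *convex* or *concave* according as $s=1$ or $s=-1$. Its *normal* $\nabla h(p)$ is determined up to a scalar factor. A kink $(\omega,x)$ of $f$ is *moving* if $\nabla_\omega h$ and $\nabla_xh$ are both nonzero there. Let $V_+(x)$ be the span of the vectors $\nabla_xh(\omega,x)$ over all convex moving kinks above $x$. Define $V_-(x)$ likewise from the concave ones, and put

$$L(x)=V_+(x)\cap V_-(x).$$

Near a moving kink we can order the coordinates of $\omega$ as $(\tau,\eta)$, with $\tau$ scalar, and write $\{h=0\}$ as an analytic graph

$$\tau=\theta(\eta,x).\tag{7}$$

All nearby points of this graph are moving kinks of the same sign, and $\nabla_x\theta$ is a nonzero multiple of $\nabla_xh$. The dimensions of $V_+$, $V_-$ and $V_++V_-$ are therefore lower semicontinuous in $x$. Call a point *ordinary* if all three are constant near it. The ordinary points form a dense open subset of $U$.

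Finally, a function $g$ on a convex set is *weakly convex along a subspace $A$* if, for some $\rho$, the function $g+\rho|\cdot|^2$ is convex on every segment parallel to $A$. When no subspace is named, the whole space is meant. Weak concavity is defined symmetrically. Below, $\rho$ may depend on $\omega$. A formula holds *near $x_0$* if there is one neighborhood $W$ of $x_0$ such that it holds for all admissible $x(\cdot)$ with values in $W$.

**THEOREM.** *Suppose that $f$ is piecewise analytic and satisfies (1) and (2), that $P$ has a positive density, and that $x_0$ is ordinary. Then near $x_0$, for every $\mathcal G$,*

$$\partial E^{\mathcal G}f(\cdot,x(\cdot))\subset E^{\mathcal G}\partial f(\cdot,x(\cdot))\subset\partial E^{\mathcal G}f(\cdot,x(\cdot))+L(x(\cdot))\quad\text{a.s.}\tag{8}$$

*Moreover, the following are equivalent:*

(a) *identity (4) holds near $x_0$ for every $\mathcal G$;*

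(b) *it holds near $x_0$ for every $\mathcal G$ whose conditional probabilities are carried by at most $n+1$ points;*

(c) $L(x_0)=\{0\}$;

(d) *there are analytic coordinates $(y,z)$, independent of $\omega$ and mapping a neighborhood of $x_0$ onto a box, in which every $f(\omega,\cdot)$ is weakly convex in $y$ and weakly concave in $z$. Either group of coordinates may be empty.*

*The following are also equivalent:*

(a′) *identity (3) holds near $x_0$ for every $\mathcal G$ and every $\mathcal G$-domain;*

(b′) *it holds near $x_0$ for $\mathcal G$ as in (b) and every constant polyhedral domain;*

(c′) *either $V_-(x_0)=\{0\}$, or $V_+(x_0)=\{0\}$ and $\dim V_-(x_0)=1$;*

(d′) *either every $f(\omega,\cdot)$ is weakly convex on one fixed ball about $x_0$, or there are coordinates as in (d), with $z$ scalar, such that every $f(\omega,\cdot)$ is weakly concave and finitely many hyperplanes $z=\text{const}$, depending on $\omega$, cut the box into slabs on which its gradient is Lipschitz.*

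*Proof.* We use the following fact, which is verified at the end.

(9) *Let $g$ be piecewise analytic near the closure of a bounded open convex set $B$. If every concave kink of $g$ in $B$ has its normal orthogonal to a subspace $A$, then $g$ is weakly convex along $A$ on $B$. If the pieces are affine, one can take $\rho=0$.*

Since $x_0$ is ordinary, there are functions $\alpha_1,\dots,\alpha_p$ and $\beta_1,\dots,\beta_q$, each of the form $\theta(\eta,\cdot)$ with $\eta$ fixed, whose gradients are bases of $V_+(x)$ and of $V_-(x)$ for all $x$ near $x_0$.

For such $x$, every kink $(\omega,x)$ of sign $\pm$, moving or not, satisfies $\nabla_xh\in V_\pm(x)$. To see this, suppose $\nabla_xh\ne0$ and solve $h=0$ for one coordinate of $x$. If there were no moving kinks nearby, the solution would not depend on $\omega$. Then $f(\omega',\cdot)$ would be nondifferentiable at $x$ for all $\omega'$ near $\omega$, contrary to (2). So the kink is a limit of moving kinks of the same sign, and the claim follows from the continuity of $V_\pm$.

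*Formula (8).* Complete $\beta_1,\dots,\beta_q$ to a system of coordinates. Apply (9) to $f$ on the product of a small ball about $\omega$ with a fixed coordinate box. It shows that $f(\omega,\cdot)$ is weakly convex in the added coordinates.

If $g$ is weakly convex along a vector $a$, then for $0<t<\varepsilon$,

$$\frac{g(x'+ta)-g(x')}{t}\le\frac{g(x'+\varepsilon a)-g(x')}{\varepsilon}+\rho\varepsilon|a|^2 .$$

Letting $x'\to x$ and then $\varepsilon\downarrow0$ gives $g^\circ(x;a)=g'(x;a)$. Both derivatives transform in the same way under changes of coordinates. We may argue likewise with $-f$ and the $\alpha_i$, using $g^\circ(x;b)=(-g)^\circ(x;-b)$. Thus

$$f^\circ(\zeta,x;a)=f'(\zeta,x;a)\ \text{ if }a\perp V_-(x),\qquad f^\circ(\zeta,x;b)=-f'(\zeta,x;-b)\ \text{ if }b\perp V_+(x).\tag{10}$$

Every $d\perp L(x)$ is a sum $a+b$ of two such vectors. By dominated convergence and the subadditivity of $f^\circ$,

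$$\begin{aligned}F^\circ(x;d)&\ge\lim_{t\downarrow0}\frac{F(x+ta)-F(x-tb)}{t}=\int\big[f'(\zeta,x;a)-f'(\zeta,x;-b)\big]\mu(d\zeta)\\&=\int\big[f^\circ(\zeta,x;a)+f^\circ(\zeta,x;b)\big]\mu(d\zeta)\ge\int f^\circ(\zeta,x;d)\,\mu(d\zeta).\end{aligned}\tag{11}$$

The two sides of (4) therefore have the same projection on $L(x)^\perp$, which proves (8). Since $\dim L$ is constant near $x_0$, it also proves (c) ⇒ (a).

*Equivalence of (c) and (d).* Under (c), the $\alpha_i$ and $\beta_j$ together have independent gradients. Take $z=(\beta_1,\dots,\beta_q)$, and let $y$ consist of the $\alpha_i$ and enough further coordinates. Applying (9) to $f$ and to $-f$ gives (d). Conversely, under (d) the normal of a convex kink has no $z$-component and that of a concave kink has no $y$-component, so (c) holds.

*(c′) ⇒ (d′).* If $V_-(x_0)=\{0\}$, apply (9) directly. Otherwise use the coordinates just constructed, in which $z=\beta_1$, and fix $\omega$. By (9), the function $g=f(\omega,\cdot)$ is weakly concave in all variables and weakly convex in $y$. Hence every kink of $g$ has its normal along the $z$-axis. So it lies in an open piece of a hyperplane $z=\text{const}$ on which two distinct pieces of $g$ agree.

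Two distinct functions analytic near a closed ball can agree on open pieces of only finitely many parallel hyperplanes meeting that ball. By compactness, the kinks of $g$ in the box lie on finitely many such hyperplanes. In each remaining slab, (9) makes $g$ both weakly convex and weakly concave, so its gradient is Lipschitz there.

*(d′) ⇒ (a′).* We verify (6). In the weakly convex case,

$$F'(x;d)\le F^\circ_D(x;d)\le\int f^\circ_D\,d\mu\le\int f^\circ\,d\mu=\int f'\,d\mu=F'(x;d).$$

In the other case, consider the two sides $S_\pm=\{x':\pm(z(x')-z(x))>0\}$. The gradient $\nabla f(\zeta,x')$ has limits $v_\pm(\zeta)$ as $x'\to x$ in $S_\pm$. Continuity and weak concavity give

$$v_+(\zeta)-v_-(\zeta)=-c(\zeta)\nabla z(x),\qquad c(\zeta)\ge0.$$

Call a side accessible if $x$ is in the closure of its intersection with $\operatorname{int}D$. By (5), $f_D^\circ(\zeta,x;d)$ is the maximum of $v_\sigma(\zeta)\cdot d$ over the accessible sides $\sigma$. The last display shows that a maximizing $\sigma$ can be chosen independently of $\zeta$.

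Take $x_j\to x$ in $S_\sigma\cap\operatorname{int}D$, and $t_j\downarrow0$ with $[x_j,x_j+t_jd]\subset S_\sigma$. The corresponding difference quotients of $f(\zeta,\cdot)$ tend to $v_\sigma(\zeta)\cdot d$ for every $\zeta$. Dominated convergence now gives (6).

*A σ-field for which the interchange fails.* The implications (a) ⇒ (b) and (a′) ⇒ (b′) are trivial. The two remaining ones use a common construction. Fix any small open neighborhood $W$ of $x_0$, and suppose we have the following data:

- a point $\bar x\in W$ and distinct moving kinks $(\omega_i,\bar x)$, $i=1,\dots,k$, with signs $s_i$;
- their equations (7), with $\omega_i=(\theta_i(\eta_i,\bar x),\eta_i)$ and $\nu_i=\nabla_x\theta_i(\eta_i,\bar x)$, where the order and orientation of the coordinates of $\omega$ may depend on $i$;
- a constant domain $D\ni\bar x$ and vectors $e$ and $d\in\operatorname{int}T_D(\bar x)$, such that $D+\mathbb Re=D$, $\ \nu_i\cdot e\ne0$ and $s_i\,\nu_i\cdot d>0$ for all $i$.

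For $(\eta,t)$ in a small ball $Q$ about the origin of $\mathbb R^{m-1}\times\mathbb R$, put

$$x_t=\bar x+te,\qquad u_i(x')=\theta_i(\eta_i+\eta,x')-\theta_i(\eta_i+\eta,x_t).$$

Assume also that, for all $(\eta,t)\in Q$,

(12) each set $\{x'\in\operatorname{int}D:u_i(x')>0\}$ has $x_t$ in its closure, but the intersection of these $k$ sets does not.

The maps $\Psi_i(\eta,t)=(\theta_i(\eta_i+\eta,x_t),\eta_i+\eta)$ have Jacobians $\pm\nu_i\cdot e\ne0$ at the origin. After shrinking $Q$, they are diffeomorphisms onto disjoint open subsets of $\Omega$. Let $\mathcal G$ consist of the Borel sets whose preimages under $\Psi_1,\dots,\Psi_k$ coincide. Define $x(\omega)=x_t$ when $\omega=\Psi_i(\eta,t)$, and $x(\omega)=\bar x$ elsewhere. This function is $\mathcal G$-measurable and takes its values in $W\cap D$.

Outside the sets $\Psi_i(Q)$, the conditional probabilities are point masses. At $\Psi_j(\eta,t)$, the conditional probability gives the points $\Psi_i(\eta,t)$ weights $p_i$ proportional to the density of $P$ times $|\det\nabla\Psi_i|$. These weights are positive for almost every $(\eta,t)$.

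Fix such an $(\eta,t)$ and write $f_i=f(\Psi_i(\eta,t),\cdot)$. Near $x_t$ we have $f_i=g_i+s_ir_i|u_i|$, with $g_i$ and $r_i>0$ analytic. As $x'\to x_t$ with $\pm u_i(x')>0$,

$$\nabla f_i(x')\cdot d\to\nabla g_i(x_t)\cdot d\pm\kappa_i,\qquad\kappa_i=s_i\,r_i(x_t)\,\nabla u_i(x_t)\cdot d>0 .$$

By (5) and the first half of (12), $(f_i)^\circ_D(x_t;d)$ is the limit with the plus sign. By the second half, at almost every point of $D$ near $x_t$ at least one $u_i$ is negative. Therefore

$$F^\circ_D(x_t;d)\le\sum_ip_i\,(f_i)^\circ_D(x_t;d)-2\min_ip_i\kappa_i .$$

Thus (3) fails almost surely on $\bigcup_i\Psi_i(Q)$, a set of positive probability.

*(b) ⇒ (c).* Suppose $L(x_0)\ne\{0\}$. Let $\theta_1,\dots,\theta_{p+q}$ be the equations that gave the $\alpha_i$ and $\beta_j$, and put $\nu_i=\nabla_x\theta_i(\eta_i,x)$. Let $(\eta_1,\dots,\eta_{p+q},x)$ range over a small open neighborhood $O$ of its initial value, with $x\in W$. Throughout $O$, the $\nu_i$ of any one sign are linearly independent. The whole family is dependent throughout $O$, because $\dim(V_++V_-)<p+q$.

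Among the subfamilies that are dependent throughout some nonempty open subset of $O$, choose a minimal one, and number it $\nu_1,\dots,\nu_k$. Each of its proper subfamilies is dependent only on a closed nowhere dense set. Hence there is a ball $O'\subset O$ on which $\nu_1,\dots,\nu_k$ are dependent and any $k-1$ of them are independent. It follows that $k\le n+1$, that both signs occur, and that

$$\nu_1+c_2\nu_2+\dots+c_k\nu_k=0\quad\text{on }O',\tag{13}$$

with continuous, nowhere vanishing $c_j$. Reversing $\tau$ in the $j$-th equation if necessary, we may assume all $c_j>0$.

Take the data of the construction at the center of $O'$. The $k$ kinks are distinct, since two coinciding ones would have the same sign and parallel normals. The range of $d\mapsto(\nu_i\cdot d)_i$ is the hyperplane orthogonal to $(1,c_2,\dots,c_k)$. As both signs occur, this hyperplane contains a vector with sign pattern $(s_i)$. This gives $d$. Put $e=d$ and $D=\mathbb R^n$.

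The first half of (12) holds because $\nabla u_i\ne0$. For the second, complete $u_2,\dots,u_k$ to local coordinates at $x_t$. By (13), $u_1$ has negative partial derivatives in $u_2,\dots,u_k$ and zero partial derivatives in the other coordinates. So, near $x_t$, we have $u_1<0$ wherever $u_2,\dots,u_k$ are all positive. The construction applies, and (b) fails.

*(b′) ⇒ (c′).* Suppose (c′) fails. By the preceding step we may assume $L(x_0)=\{0\}$. Then there are two moving kinks above $\bar x=x_0$ with independent $\nu_1,\nu_2$ and with $s_1=-1$. Use linear coordinates $\xi=(\xi_1,\xi_2,\xi')$ on $\mathbb R^n$ in which $\xi_i=\nu_i\cdot\xi$, and set

$$C=\{\xi:\xi_1+\xi_2\le-\|\xi'\|_\infty\},\qquad D=x_0+C,\qquad e=(1,-1,0),\qquad d=(-2,s_2,0).$$

The requirements on $D$, $e$ and $d$ are met, and $D-x_t=C$. The interior of $C$ contains $(1,-2,0)$ and $(-2,1,0)$. Along these directions $u_1$ and $u_2$, respectively, increase from $x_t$ when $Q$ is small. This is the first half of (12).

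At every nonzero point of $C$ we have $\min(\xi_1,\xi_2)<0$. Hence $\min(\xi_1,\xi_2)\le-\varepsilon|\xi|$ on $C$ for some $\varepsilon>0$. For small $Q$ and small $\xi$, we also have $|u_i(x_t+\xi)-\xi_i|\le\varepsilon|\xi|/2$. This gives the second half of (12), so (b′) fails.

*Verification of (9).* Cover the closure of $B$ by finitely many balls, each with finitely many distinct pieces analytic near its closure. Let $2\rho$ bound the norms of all their Hessians. Since convexity is a local property, we may work in one ball. Fix a unit vector $a\in A$.

On a line parallel to $a$, two pieces agree either identically or at finitely many points. The line therefore splits into finitely many intervals on each of which $g$ is a single piece, and there $g+\rho|\cdot|^2$ is convex. By continuity, it suffices to show that on almost every such line the derivative of $g$ has no downward jump in $B$.

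A jump can occur only on one of the analytic hypersurfaces $M=\{g_i=g_j,\ \nabla g_i\ne\nabla g_j\}$ formed from the pieces. Near a point of $M$, use coordinates $(u,w)$ with $u=g_i-g_j$. Every difference of distinct pieces has the form $u^lr(u,w)$, where $l\ge0$ and $r(0,\cdot)\not\equiv0$. The zeros of the functions $r(0,\cdot)$ form a subset of $M$ of surface measure zero, which almost every line parallel to $a$ misses.

Near any other point of $M$, distinct pieces can agree only on $M$, so $g$ is a single piece on each side. If the derivative along $a$ jumps at such a point, these two pieces agree on $M$ and have different derivatives along $a$. Then $g$ is locally their maximum or their minimum, so the point is a kink whose normal is not orthogonal to $a$. By hypothesis the kink is convex, and the jump is upward. ∎

For random translates of one function, no exceptional points occur and the coordinates can be taken linear.

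**COROLLARY.** *Let $\varphi$ be piecewise analytic and globally Lipschitz on $\mathbb R^n$. Let $P$ have a positive density and a finite mean on $\Omega=\mathbb R^n$, and put $f(\omega,x)=\varphi(x-\omega)$. Then (4) holds for all $\mathcal G$ and $x(\cdot)$ if and only if there is a splitting $\mathbb R^n=X\oplus Y$ such that, on every ball, $\varphi$ is weakly convex along $X$ and weakly concave along $Y$.*

*If $\varphi$ is piecewise affine, the word "weakly" may be deleted. In that case (3) holds for all $\mathcal G$, all $\mathcal G$-domains and all $x(\cdot)$ if and only if $\varphi$ is convex, or is the sum of a linear function and a concave function of one linear form.*

*Proof.* Condition (1) is clear, and (2) follows from Rademacher's theorem. The kinks of $f$ are the points at which $x-\omega$ is a kink of $\varphi$, and all of them are moving. Thus $V_\pm$ do not depend on $x$, and every point is ordinary. The sufficiency proofs above establish (6) for each $\mu$ separately, so the local conclusions hold globally.

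If $V_+\cap V_-=\{0\}$, choose complementary subspaces $X\subset V_-^\perp$ and $Y\subset V_+^\perp$, and apply (9). Conversely, a splitting as stated gives $V_-\subset X^\perp$ and $V_+\subset Y^\perp$, so $V_+\cap V_-=\{0\}$.

In the piecewise affine case, (9) holds with $\rho=0$. The first alternative in (c′) then says that $\varphi$ is convex. The second makes $\varphi$ concave, and affine on all lines parallel to the hyperplane $V_-^\perp$. A finite concave function has the same slope on any two parallel lines on which it is affine, so $\varphi$ has the stated form. Conversely, that form gives $V_+=\{0\}$ and $\dim V_-\le1$. ∎

Domains thus destroy the symmetry between convexity and concavity. The concave integrand $-|x_1-\omega_1|-|x_2-\omega_2|$ satisfies (4) for every $\mathcal G$. Yet it violates (3) for a suitable $\mathcal G$ and a fixed half-plane $D$.

## Application

Consider a two-stage linear program in which the first-stage decision affects both the right-hand side and the costs of the second stage. Models of this kind are studied in [6, 7]. The subgradient formula in [6, Lemma 2] is an inclusion, and we can now say when the interchange is exact.

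Let $Z$ and $\Pi$ be polytopes with nonempty interior, let $M$, $S$, $T$ be fixed matrices, and put

$$\varphi(r,q)=\min_{w\in Z}\max_{\pi\in\Pi}\,[\,q\cdot w+\pi\cdot(r-Mw)\,],\qquad f(\omega,x)=\varphi(\omega_1-Tx,\ \omega_2+Sx).$$

The maximum over $\Pi$ is a polyhedral penalty on the constraint $Mw=r$. Suppose that $\omega=(\omega_1,\omega_2)$ has a positive density on the whole space and a finite mean.

The function $\varphi$ is globally Lipschitz, convex in $r$ and concave in $q$. It is the value of a linear program with fixed matrix, attained at one of finitely many bases. So its pieces are polynomials, affine in $r$ and in $q$ separately. Conditions (1) and (2) hold as in the Corollary.

The normals of the convex kinks of $\varphi$ lie in the $r$-space, and they span it. Indeed, suppose a vector $a$ of that space is orthogonal to all of them. By (9), the convex piecewise affine function $\varphi(\cdot,q)$ is locally weakly concave along $a$, hence affine along $a$. It differs by a bounded amount from the support function of $\Pi$. Since $\Pi$ has interior, $a=0$.

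In the same way, the normals of the concave kinks span the $q$-space. Consequently every point is ordinary, and

$$V_+(x)=\operatorname{range}T^*,\qquad V_-(x)=\operatorname{range}S^* .$$

By the Theorem, (4) holds for every information field $\mathcal G$ and every first-stage policy if and only if

$$\operatorname{rank}\begin{pmatrix}T\\S\end{pmatrix}=\operatorname{rank}T+\operatorname{rank}S.\tag{14}$$

It holds in the constrained form (3) for all $\mathcal G$ and all $\mathcal G$-domains if and only if $S=0$, or $T=0$ and $S$ has rank one.

Under (14) the subgradients are explicit. Let $Z(\omega,x)$ and $\Pi(\omega,x)$ be the optimal primal and dual sets of the second stage. They are the superdifferential of $\varphi$ in $q$ and its subdifferential in $r$. Write $d=a+b$ with $Sa=0$ and $Tb=0$. Then (11), applied to a point mass, gives

$$f^\circ(\omega,x;d)=\max_{\pi\in\Pi(\omega,x)}(-\pi\cdot Td)+\max_{w\in Z(\omega,x)}w\cdot Sd .$$

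Hence

$$\partial E^{\mathcal G}f(\cdot,x(\cdot))=E^{\mathcal G}\big[S^*Z(\cdot,x(\cdot))-T^*\Pi(\cdot,x(\cdot))\big]\quad\text{a.s.}$$

*Remark.* Three examples mark the limits of the Theorem.

First, the number $n+1$ in (b) cannot be lowered. Let $\Omega$ be the union of the intervals $(2i-1,2i+1)$, $i=0,\dots,n$. Put $f=|x_i-\omega+2i|$ on the $i$-th interval for $i\ge1$, and $f=-|x_1+\dots+x_n-\omega|$ on $(-1,1)$. The origin is ordinary and $L(0)\ne\{0\}$. A measure $\mu$ carried by $n$ points involves at most $n$ of the normals, and these are independent. So (10) and (11) apply to it and give (6) with $D=\mathbb R^n$.

Second, the equivalence of (a) and (c) does not extend to points that are not ordinary. For
$$f=|\omega_1-x_1|-|\omega_2-x_1-x_2^3|,$$
the coordinates $y=x_1$, $z=x_1+x_2^3$ satisfy (d) off the line $x_2=0$. On that line $L\ne\{0\}$, yet (4) still holds. Indeed, every $F$ has the form $\varphi_1(y)-\varphi_2(z)$ with $\varphi_1,\varphi_2$ convex, and $x\mapsto(y,z)$ is a homeomorphism. Hence $\partial F(t,0)=(\partial\varphi_1(t)-\partial\varphi_2(t))\times\{0\}$, and the convex interchange theorem applies to each term.

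Third, "piecewise analytic" cannot be replaced by "Lipschitz and semialgebraic". In the plane, take $f=\varphi(x-\omega)$ with $\varphi(x)=x_1^3/|x|^2$ and $\varphi(0)=0$. Every $F$ is $\mu(\{x\})\varphi(\cdot-x)$ plus a function strictly differentiable at $x$, so (3) always holds. Condition (d) would give a vector $a\ne0$ such that $g^\circ(0;\pm a)=g'(0;\pm a)$ for $g=\varphi$ or for $g=-\varphi$. Since $\varphi$ is odd and homogeneous, its derivative along $a$ would be constant. It would then be linear on each side of the line $\mathbb Ra$, which it is not.
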